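\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\xu}{x_{\mathrm{U}}}
\newcommand{\xb}{x_{\mathrm{B}}}
\newcommand{\tran}{^{\mathsf{T}}}

\title{On a Short Proof of the Optimality Certificate for the\\
Nonsmooth Value Function of Pendulum Swing-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We return to the optimality certificate of \citet{han} for infinite-horizon pendulum swing-up. Its candidate value function is the pointwise minimum of $C^1$ solutions of the Hamilton-Jacobi-Bellman (HJB) equation, each defined on an open set. We give a short proof that such a candidate is optimal if it is continuous, vanishes at the upright positions, and is attained by admissible controls. The proof looks backward from one instant of a trajectory and uses one smooth piece of the candidate. It never examines the nonsmooth curve, so the original hypotheses on that curve, on how trajectories cross it, and on how the open sets overlap are not needed. Continuity can be relaxed to a no-drop condition along trajectories, which is also necessary. The same argument extends the suboptimality bound of Han and Yang, which presupposes an optimal trajectory and a bound on the HJB residual, from $C^1$ candidates to minima of $C^1$ functions.
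\end{abstract}

\section{Introduction}

The inverted pendulum is a standard test of nonlinear control methods, yet its optimal value function is not smooth, and the textbook HJB test of optimality does not apply to it. \citet{han} computed a candidate from several overlapping families of extremals and proved a certificate for candidates of this form. Nearly all of their proof is spent on the times at which a trajectory meets the curve where two families have equal cost. The purpose of this paper is to show that these times can be ignored.

\medskip\noindent
{\bf Problem Setup}. The state $x=[\theta,\dot\theta]\tran\in\R^2$ evolves according to
\begin{equation}\label{eq:dyn}
\dot x=f(x,u):=\begin{bmatrix}\dot\theta\\ \frac{1}{ml^2}\,(u-b\dot\theta+mgl\sin\theta)\end{bmatrix},
\qquad u\in\U,
\end{equation}
with mass $m$, length $l$, damping $b$ and gravity $g$. The torque set $\U$ is $\R$ or $[-u_{\max},u_{\max}]$. For $k\in\mathbb{Z}$, we call $\xu=[2k\pi,0]\tran$ an upright position and $\xb=[(2k+1)\pi,0]\tran$ a bottom position. Given $q_1,q_2,r>0$, the running cost is
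\[
c(x,u)=q_1\sin^2\theta+q_1(\cos\theta-1)^2+q_2\dot\theta^2+ru^2 .
\]

\begin{assumption}[Admissible Control]
Admissible controls are the piece-wise continuous functions $u:[0,\infty)\to\U$ under which $x(t)$ converges to an upright position. We call the resulting trajectories admissible too.
\end{assumption}

The optimal value function is the infimum over admissible controls
\[
J^*(x_0)=\inf_{u}\int_0^\infty c(x(t),u(t))\,dt,\qquad x(0)=x_0,
\]
and the associated HJB equation is
\begin{equation}\label{eq:hjb}
\min_{u\in\U}\big\{c(x,u)+\nabla J(x)\tran f(x,u)\big\}=0 .
\end{equation}

\subsection{Related Work}

{\bf Crossing Arguments}. For a $C^1$ solution of \eqref{eq:hjb}, the chain rule shows that candidate value plus cost already paid cannot decrease along a trajectory. One way to extend this to a nonsmooth candidate is to control the visits to its singular set. The theory of regular synthesis does so by perturbing the trajectory \citep{boltyanskii,piccoli,garavello}. \citet[Appendix~B]{han} instead assume that all crossings are monotonic. They prove that the switching times are locally finite, show that each interval between them lies entirely on or entirely off the curve, and sum over the intervals.

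\medskip\noindent
{\bf Nonsmooth Calculus}. A second way is to differentiate the candidate anyway. A continuous selection of finitely many $C^1$ functions is locally Lipschitz \citep[Chapter~4]{scholtes}, so it is absolutely continuous along trajectories. Its derivative can be bounded at almost every time, through generalized gradients \citep{clarke} or through a piece that is active along a sequence of times \citep[Theorem~1]{dellarossa}, and then integrated. One may also bound a Dini derivative and invoke a monotonicity theorem such as \citet[Lemma~B.1]{piccoli}. These methods already give certificates with no crossing hypothesis.

\medskip\noindent
{\bf Semicontinuous Solutions}. For convex Hamiltonians, it is known from \citet{barron} that taking minima preserves solutions. \citet{frankowska} characterizes semicontinuous value functions using trajectories run backward in time. These two ideas are the closest in spirit to our proof, which can be read as an elementary instance of them. The device of taking the first time at which an inequality holds is classical. No result from the works above is used in our proofs.

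\subsection{Contributions}

Our contribution is a simpler proof of the main theorem of \citet[Theorem~2]{han}, which we obtain under fewer hypotheses as Theorem~\ref{thm:opt}. A smooth piece that realizes the minimum at some instant lies above the candidate just before that instant. This single comparison replaces the whole crossing analysis. It also avoids the steps of the nonsmooth calculus route: we need no Lipschitz estimate, no derivative of the candidate in any sense, and no monotonicity theorem beyond the one for piece-wise $C^1$ functions.

We also treat the two companion results of that paper. Theorem~\ref{thm:nonsmooth} gives a direct proof of nonsmoothness at the bottom position. Theorem~\ref{thm:sub} extends the suboptimality bound to minima of $C^1$ functions with a bounded HJB residual.

\medskip\noindent
{\bf Limitations}. We certify a given candidate, and we neither construct one nor check the hypotheses for the numerical candidate of Han and Yang. As in their work, the suboptimality bound involves an entry time of an optimal trajectory, which has to be estimated separately.

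\section{Certificates for a Minimum of Smooth Functions}

The following fact explains why smooth candidates are not enough.

\begin{theorem}[Nonsmoothness at the Bottom Position]\label{thm:nonsmooth}
The function $J^*$ is not differentiable, and in particular not $C^1$, at any bottom position $\xb$.
\end{theorem}

Symmetry would force the gradient at $\xb$ to vanish, whereas leaving $\xb$ has a cost at least proportional to the distance travelled. Appendix~\ref{app:nonsmooth} contains the details.

\subsection{Optimality}

Let $(\bO_i)_{i\in I}$ be any family of open sets covering $\R^2$, and let $J_i$ be a $C^1$ function on $\bO_i$. We consider the candidate
\begin{equation}\label{eq:J}
J(x)=\min\{J_i(x)\mid i\in I,\ x\in\bO_i\},
\end{equation}
where the minimum is assumed to exist at every $x$. This is automatic if each point lies in finitely many $\bO_i$. An index $i$ is \emph{active} at $x$ if $x\in\bO_i$ and $J_i(x)=J(x)$.

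\begin{theorem}[Optimality Certificate]\label{thm:opt}
Let $J$ be as in \eqref{eq:J}, and suppose that
\begin{enumerate}[label=(\alph*)]
\item\label{c:cont} $J$ is continuous or, more generally, does not drop along any admissible trajectory:
\[
J(x(t))\le\liminf_{s\downarrow t}J(x(s))\quad\text{for all }t\ge0;
\]
\item\label{c:zero} $J(\xu)=0$ at every upright position;
\item\label{c:hjb} $c(x,u)+\nabla J_i(x)\tran f(x,u)\ge0$ for all $i\in I$, $x\in\bO_i$ and $u\in\U$;
\item\label{c:att} from every $x_0\in\R^2$, some admissible control has cost $J(x_0)$.
\end{enumerate}
Then $J=J^*$.
\end{theorem}

The complete proof is Appendix~\ref{app:opt}. Its idea is that the direction of time matters. If $i$ is active at $x(\tau)$, then $J\le J_i$ nearby, with equality at $x(\tau)$. We want to bound earlier values of $J$ from above by later ones, so this comparison is useful just \emph{before} $\tau$, whichever pieces are active there.

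Theorem~\ref{thm:opt} contains Theorem~2 of \citet{han}, whose hypotheses are numbered (i)--(vii). Their (i) is the covering property. Their (ii) allows only consecutive sets to overlap, so each point lies in at most two of them and the minimum \eqref{eq:J} exists. Their (iii) asks that $J$ be continuous and piece-wise $C^1$, which gives \ref{c:cont}. Their (iv) and (vii) are \ref{c:zero} and \ref{c:att}. Their (v) is equation \eqref{eq:hjb} for each $J_i$, which gives \ref{c:hjb}. The crossing condition (vi) is not used.

\begin{remark}[Discontinuous Candidates]
A footnote to their theorem allows $J$ to be discontinuous, provided that admissible trajectories cannot jump to lower values. Condition \ref{c:cont} is our precise form of this proviso, and no weaker form can suffice. Indeed, concatenating controls gives $J^*(x(t))\le\int_t^s c(x,u)\,d\sigma+J^*(x(s))$ for $s>t$, and letting $s\downarrow t$ shows that $J^*$ satisfies \ref{c:cont}. Conditions of this kind, and this reason for them, appear in \citet[Lemma~4.2 and Remark~5.2]{garavello}.
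\end{remark}

\begin{remark}[The Crossing Condition]
Condition (vi) requires that $\Gamma=\bigcup_{i\ne j}\{J_i=J_j\}$ be locally the zero set of a $C^1$ function $G$, and that $G(x(t))$ be monotonic near every time at which an admissible trajectory meets $\Gamma$. Removing it is a real gain. Let $\U=\R$, and suppose that near one of its points $z$ the set $\Gamma$ is a $C^1$ graph $\dot\theta=\gamma(\theta)$. By \eqref{eq:dyn}, the torque can give $\frac{d}{dt}(\dot\theta-\gamma(\theta))$ either sign at $z$. A trajectory can therefore reach $z$ from below, switch torque, return below, and then be steered upright by feedback linearization. Since $G$ has one strict sign just below the graph, (vi) fails. Thus, without saturation, (vi) excludes the spiral curves that it was meant to handle.
\end{remark}

\subsection{Suboptimality}

Numerical candidates satisfy \ref{c:hjb} only up to a residual. The same proof accounts for it.

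\begin{theorem}[Suboptimality Certificate]\label{thm:sub}
Let $J$ be as in \eqref{eq:J} and satisfy \ref{c:cont} and \ref{c:att}. Suppose that, for some $\eta\ge0$, $\beta\in\R$ and $\mathcal{L}\subset\R^2$,
\begin{enumerate}[label=(\alph*),start=5]
\item\label{c:res} $c(x,u)+\nabla J_i(x)\tran f(x,u)\ge-\eta$ for all $i\in I$, $x\in\bO_i$ and $u\in\U$;
\item\label{c:loc} $J\le\beta$ on $\mathcal{L}$.
\end{enumerate}
If an optimal trajectory from $x_0$ exists and lies in $\mathcal{L}$ at time $T_x$, then
\[
J^*(x_0)\le J(x_0)\le J^*(x_0)+\eta T_x+\beta .
\]
\end{theorem}

We prove this in Appendix~\ref{app:sub}. Theorem~4 of \citet{han} is the case of a single piece defined on $\R^2$. There $\mathcal{L}=\{J_\infty\le\varepsilon\}$ is a sublevel set of the local linear-quadratic value function $J_\infty$, and $|J-J_\infty|\le\delta$ on $\mathcal{L}$, so one may take $\beta=\delta+\varepsilon$.

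\section{Conclusion}

A minimum of $C^1$ functions on open sets inherits the HJB inequality along every trajectory on which it does not drop, because an active piece bounds it from above in the immediate past. This yields the optimality and suboptimality certificates for pendulum swing-up without any information about the set where the pieces meet.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proof of Theorem~\ref{thm:nonsmooth}}\label{app:nonsmooth}

\begin{proof}
Suppose that $J^*$ is finite near $\xb$ and differentiable there. We use the symmetry noted by \citet{han}. The reflection $(x,u)\mapsto(2\xb-x,-u)$ preserves the dynamics, the cost and admissibility, so $J^*(\xb+h)=J^*(\xb-h)$. Hence $\nabla J^*(\xb)=0$, that is,
\begin{equation}\label{eq:flat}
J^*(\xb+h)=J^*(\xb)+o(\|h\|).
\end{equation}

On the disc $\|x-\xb\|\le1$ we have $\cos\theta\le0$, so $c(x,u)\ge2q_1+ru^2$. As $f$ is affine in $u$, there is a constant $K>0$ with $\|f(x,u)\|\le Kc(x,u)$ on this disc for all $u$. Let $0<\rho\le1$. Every admissible trajectory from $\xb$ reaches the circle $\|x-\xb\|=\rho$. When it first does so, it has travelled a length of at least $\rho$ and has therefore paid at least $\rho/K$. The rest of the trajectory is admissible, so
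\[
J^*(\xb)\ge\frac{\rho}{K}+\inf_{\|h\|=\rho}J^*(\xb+h).
\]
For small $\rho$ this contradicts \eqref{eq:flat}.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\begin{proof}
By \ref{c:att} we have $J\ge J^*$. We prove the reverse inequality first over a finite horizon and then in the limit. Fix an admissible pair $(x(t),u(t))$ with $x(0)=x_0$, and put
\[
C(t)=\int_0^t c(x(\sigma),u(\sigma))\,d\sigma,\qquad \varphi(t)=J(x(t))+C(t).
\]

{\bf Finite horizon}. Fix $T\ge0$ and let $\tau=\inf\{t\in[0,T]\mid\varphi(t)\le\varphi(T)\}$. By \ref{c:cont}, $\varphi(\tau)\le\varphi(T)$. Suppose that $\tau>0$, and let $i$ be active at $x(\tau)$. Since $\bO_i$ is open, there is $s\in[0,\tau)$ with $x([s,\tau])\subset\bO_i$. On $[s,\tau]$ the function $J_i(x(t))+C(t)$ is continuous and piece-wise $C^1$, and its derivative is nonnegative by \ref{c:hjb}. Therefore
\[
\varphi(s)\ \le\ J_i(x(s))+C(s)\ \le\ J_i(x(\tau))+C(\tau)\ =\ \varphi(\tau)\ \le\ \varphi(T),
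\]
contrary to the definition of $\tau$. So $\tau=0$, which means
\begin{equation}\label{eq:key}
J(x_0)\le J(x(T))+C(T).
\end{equation}

{\bf Infinite horizon}. Let $\xu$ be the limit of $x(t)$, and let $j$ be active at $\xu$. For large $T$ we have $J(x(T))\le J_j(x(T))$, and the right side tends to $J_j(\xu)=0$ by \ref{c:zero}. Letting $T\to\infty$ in \eqref{eq:key} gives $J(x_0)\le\int_0^\infty c(x,u)\,dt$. The admissible control was arbitrary, so $J(x_0)\le J^*(x_0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sub}}\label{app:sub}

\begin{proof}
The first inequality follows from \ref{c:att}. For the second we absorb the residual into the running cost, as in \citet[Corollary~5.2]{garavello}. The derivation of \eqref{eq:key} used only \ref{c:cont}, \ref{c:hjb} and the continuity of $c$. By \ref{c:res}, it therefore applies with $c+\eta$ in place of $c$. Along the optimal trajectory, with $T=T_x$, it gives
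\[
J(x_0)\le J(x(T_x))+\int_0^{T_x}c(x,u)\,dt+\eta T_x\le\beta+J^*(x_0)+\eta T_x,
\]
where the last step uses \ref{c:loc} and $c\ge0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Barron and Jensen(1990)]{barron}
E.~N. Barron and R.~Jensen.
Semicontinuous viscosity solutions for Hamilton-Jacobi equations with convex Hamiltonians.
\emph{Communications in Partial Differential Equations}, 15(12):1713--1742, 1990.

\bibitem[Boltyanskii(1966)]{boltyanskii}
V.~G. Boltyanskii.
Sufficient conditions for optimality and the justification of the dynamic programming method.
\emph{SIAM Journal on Control}, 4(2):326--361, 1966.

\bibitem[Clarke et~al.(1998)]{clarke}
F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern, and P.~R. Wolenski.
\emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.

\bibitem[Della Rossa et~al.(2020)]{dellarossa}
M.~Della Rossa, R.~Goebel, A.~Tanwani, and L.~Zaccarian.
Piecewise structure of Lyapunov functions and densely checked decrease conditions for hybrid systems.
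arXiv:2012.01097, 2020.

\bibitem[Frankowska(1993)]{frankowska}
H.~Frankowska.
Lower semicontinuous solutions of Hamilton-Jacobi-Bellman equations.
\emph{SIAM Journal on Control and Optimization}, 31(1):257--272, 1993.

\bibitem[Garavello(2002)]{garavello}
M.~Garavello.
Verification theorems for Hamilton-Jacobi-Bellman equations.
arXiv:math/0109034, version of April 2002.

\bibitem[Han and Yang(2024)]{han}
H.~Han and H.~Yang.
On the nonsmooth geometry and neural approximation of the optimal value function of infinite-horizon pendulum swing-up.
In \emph{Learning for Dynamics and Control}, 2024. arXiv:2312.17467, whose numbering we follow.

\bibitem[Piccoli and Sussmann(2000)]{piccoli}
B.~Piccoli and H.~J. Sussmann.
Regular synthesis and sufficiency conditions for optimality.
\emph{SIAM Journal on Control and Optimization}, 39:359--410, 2000.

\bibitem[Scholtes(2012)]{scholtes}
S.~Scholtes.
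\emph{Introduction to Piecewise Differentiable Equations}. Springer, 2012.

\end{thebibliography}

\end{document}
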